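# Local Maximizers of the Gaussian Maximal Correlation Problem: The Transition at $m\asymp p^2$

Claude

*Autonomous unpublished manuscript*

**Abstract**

The maximal correlation problem maximizes a quadratic form over a product of $m$ spheres in $\mathbb R^p$. We draw the matrix from the Gaussian orthogonal ensemble and let $p\to\infty$. If $m=o(p^2)$, then with probability tending to one the only local maximizers are the global maximizer and its negative. This order cannot be improved: if $m/p^2\to\kappa\in(0,\infty)$, a nonglobal local maximizer exists with probability bounded away from zero. In this window the mean number of local maximizers, up to sign, tends to $e^{\kappa/24}\,\mathbb E\exp(-\kappa^{1/3}\chi_1/2)$, where $\chi_1$ has the Tracy–Widom law. Within the range $m=o(p^2)$, the semidefinite relaxation is exact with probability tending to one if and only if $m=o(\sqrt p)$. Local optimality therefore implies global optimality far beyond the range of strong duality.

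**Keywords.** Maximal correlation problem, ball/sphere constraints, nonglobal local maximizer, semidefinite relaxation, Kac–Rice formula, Tracy–Widom law

**AMS subject classification.** 90C26, 90C22, 60B20

## 1 Introduction

We study the maximal correlation problem

$$
\text{(MCP)}\quad\begin{cases}\max\limits_{x\in\mathbb R^n} & f(x)=x^TGx\\ \text{s.t.} & \|x_{[i]}\|^2=1/m,\quad i=1,\dots,m,\end{cases}
$$

where $m\ge2$, $n=mp$, and $x_{[i]}\in\mathbb R^p$ is the $i$th block of $x$. The common radius is chosen so that feasible points are unit vectors. The matrix $G$ has the law $\mathrm{GOE}(n)$: it is symmetric, and its entries $G_{ij}$, $i\le j$, are independent $N(0,1+\delta_{ij})$ variables. Up to a factor, this is the law of $A+A^T$ for a standard Gaussian matrix $A$.

MCP comes from canonical correlation analysis of several sets of variables, where the global maximizer is needed. Its first-order conditions generically have $(2p)^m$ complex solutions [7], and large instances are solved by local methods. Our starting point is an experiment of Shen, Zhang and Yang [18, Table 7]. They ran three local methods on symmetrized Gaussian matrices with $p=100$ and $m=10,20,\dots,100$. In nine of the ten cases, the methods that finished returned the same value to all printed digits. For $m=90$ the values differ in the sixth digit. We ask how many spheres the problem can have before local maximizers cease to be global.

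The known global optimality results for MCP rest mainly on Lagrangian duality. The multipliers certify global optimality when $m=2$ or when $G$ is entrywise nonnegative [11, 22], and in small-noise signal models [21]. Such a certificate exists precisely when the semidefinite relaxation is exact. That relaxation was tested on random instances in [17]. General theorems on the absence of nonglobal local maximizers [5] replace $x$ by a matrix with about $\sqrt{2m}$ columns, and this order is needed in the worst case [20].

MCP with Gaussian data is also a vector spin glass. For fixed $p$, Bray and Moore [6] computed the growth rate of its mean number of local optima by nonrigorous methods. Huang and Sellke [12] proved landscape trivialization for a fixed number of spheres in a sufficiently strong external field. Here there is neither a signal nor a field, and the number of spheres grows.

Let $\mathcal N$ be the number of pairs $\pm x$ of local maximizers. Let $\chi_1>\chi_2>\cdots$ be the joint limit in law of $n^{2/3}(\xi_j-2)$, where $\xi_1>\xi_2>\cdots$ are the eigenvalues of $G/\sqrt n$. We prove the following as $p\to\infty$.

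- If $m/p^2\to\kappa\in[0,\infty)$, then
$$
\mathbb E\mathcal N\to\Psi(\kappa):=e^{\kappa/24}\,\mathbb E\exp(-\kappa^{1/3}\chi_1/2).\tag{1.1}
$$
In particular, $\mathbb P(\mathcal N=1)\to1$ when $m=o(p^2)$ (Theorem 3.6).
- If $0<\kappa<\infty$, then $\liminf\mathbb P(\mathcal N\ge2)>0$ (Theorem 4.6).
- If $m=o(p^2)$ and $m^2/p\to\tau\in[0,\infty]$, the probability that the semidefinite relaxation is exact tends to $\mathbb P(\chi_1-\chi_2>\tau^{1/3})$ (Theorem 5.2).

Thus for $\sqrt p\ll m\ll p^2$ a typical instance has a duality gap but no nonglobal local maximizer. For comparison, the instances of [18, Table 7] have $1\le m^2/p\le100$ and $m/p^2\le0.01$.

We count with the Kac–Rice formula. For isotropic fields, the determinant in that formula can be absorbed into a GOE matrix with one more row [2, 10]. In this way Fyodorov and Le Doussal [9] obtained the mean number $2e^{-k^3/24}\mathbb Ee^{k\chi_1/2}$ of local minima on one sphere in a weak field, with a parameter $k\ge0$; see also [8]. The limit (1.1) is half of their expression at $k=-\kappa^{1/3}$. On a product of spheres the multipliers differ from block to block, and their identity is lost. We replace it by two interlacing inequalities that agree up to a factor $1+o(1)$. A mean larger than one could be caused by rare instances, so Theorem 4.6 needs a separate construction.

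Section 2 derives the counting formula and the two inequalities. Section 3 proves (1.1). Section 4 constructs nonglobal local maximizers, Section 5 treats the relaxation, and Section 6 concludes.

We use the following notation. The feasible set is $\Omega$, and
$$q=p-1,\qquad N=mq=\dim\Omega,\qquad \varepsilon=p^{-1/2}\log p.$$
For $a\in\mathbb R^m$, functions of $a$ act entrywise and $\langle a\rangle=m^{-1}\sum_i a_i$. A scalar added to a matrix stands for a multiple of $I$. We set $\det_+S=\det S$ if $S\succ0$, and $\det_+S=0$ otherwise. The area of the unit sphere in $\mathbb R^{k+1}$ is $|\mathbb S^k|$. The symbols $O_P$ and $o_P$ denote bounds in probability. Our main assumption is

**(A)** $p\to\infty$ and $m/p^2\to\kappa\in[0,\infty)$.

## 2 The counting formula

### 2.1 Stationary points

For $x\in\Omega$, let $x^{(i)}$ be $x$ with all blocks except the $i$th set to zero. Let $\mathcal T$ be the tangent space at $x$, and let $\mathcal R=\{\sum_i d_ix^{(i)}:\langle d\rangle=0\}$. The orthogonal decomposition $\mathbb R^n=\mathbb Rx\oplus\mathcal R\oplus\mathcal T$ gives
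$$
Gx=\mu x+\sum_i d_ix^{(i)}+P_{\mathcal T}Gx,\qquad \mu=f(x),\quad\langle d\rangle=0 .
$$
The last term is the Riemannian gradient of $f/2$. When it vanishes, $Gx=\Lambda x$ with $\Lambda=\mu+\operatorname{diag}(d)\otimes I_p$. The Riemannian Hessian of $f/2$ is then $-S$, where
$$
S=\mu+D-G_{\mathcal T},\qquad D=\operatorname{diag}(d)\otimes I_q,
$$
and $G_{\mathcal T}$ is the compression of $G$ to $\mathcal T$.

The map $G\mapsto P_{\mathcal T}Gx$ is onto. By Sard's theorem, almost surely all stationary points are nondegenerate. The local maximizers are then exactly the points satisfying the second-order necessary conditions. Moreover, $\max_\Omega f$ is convex in $G$, and $xx^T$ is a subgradient for every global maximizer $x$. Hence the global maximizer $x^*$ is almost surely unique up to sign.

For fixed $x$, orthogonal invariance shows that the following are independent:
$$
\mu\sim N(0,2),\quad d\sim N(0,mI-\mathbf 1\mathbf 1^T),\quad P_{\mathcal T}Gx\sim N(0,I_N),\quad G_{\mathcal R\oplus\mathcal T}\sim\mathrm{GOE}(n-1).
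$$
Let $\varphi$ be the $N(0,2)$ density, and put
$$Z(A)=\mathbb E\det\nolimits_+(A-G_{\mathcal T}),\qquad I(d)=\int\varphi(\mu)Z(\mu+D)\,d\mu.$$

Define a probability law $\mathbb Q$ for $(G,x)$ as follows. Take $x$ uniform on $\Omega$, condition $G$ on $P_{\mathcal T}Gx=0$, and reweight by $\det_+S$. The weight involves only $(\mu,d,G_{\mathcal T})$. Thus under $\mathbb Q$ the other entries of $G_{\mathcal R\oplus\mathcal T}$ are still independent Gaussians, independent of this triple.

**Lemma 2.1.** *We have*
$$
\mathbb E\mathcal N=\tfrac12|\mathbb S^q|^m(2\pi m)^{-N/2}\,\mathbb E I(d).\tag{2.1}
$$
*If an event $\mathcal B$ is invariant under $x\mapsto-x$, the mean number of pairs of local maximizers with $(G,x)\in\mathcal B$ is $\mathbb E\mathcal N\cdot\mathbb Q(\mathcal B)$. In particular,*
$$
\mathbb P\big((G,x^*)\in\mathcal B\big)\le\mathbb E\mathcal N\cdot\mathbb Q(\mathcal B).\tag{2.2}
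$$

**Proof** Apply the Kac–Rice formula [3, Chapter 6] to the gradient. Its density at zero is $(2\pi)^{-N/2}$, and the volume of $\Omega$ is $|\mathbb S^q|^mm^{-N/2}$. □

### 2.2 The multipliers

Put $b=d/\sqrt N$ and
$$
\mathcal D=\{b:\ \langle b\rangle=0,\ \|b\|_\infty\le\varepsilon,\ \langle b^2\rangle\le2(m+\log p)/N\}.
$$
Under (A), $N^{1/3}\langle b^2\rangle$ is uniformly bounded on $\mathcal D$. It tends uniformly to zero if $\kappa=0$.

**Lemma 2.2.** *Under (A), $\mathbb Q(b\in\mathcal D)\to1$.*

**Proof** The function $\det_+$ is log-concave, so $I(d)$ is log-concave by Prékopa's theorem [16]. The $\mathbb Q$-law of $b$ is therefore a log-concave reweighting of the isotropic Gaussian law of variance $1/q$ on $\mathbf 1^\perp$. Its mean is zero by permutation symmetry.

Such a law satisfies $\mathbb E_{\mathbb Q}\|b\|^2\le m/q$, and a 1-Lipschitz function exceeds its mean by $t$ with probability at most $e^{-qt^2/2}$ [13]. Hence
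$$
\mathbb Q(\|b\|_\infty>\varepsilon)\le2me^{-q\varepsilon^2/2}\to0,\qquad
\mathbb Q\big(\sqrt q\,\|b\|>\sqrt m+\sqrt{\log p}\big)\le p^{-1/2}.\qquad\square
$$

### 2.3 Comparison with two eigenvalue problems

Fix $d$ and define two matrices of order $N+1$:
$$B^+=D\oplus(\max_i d_i),\qquad B^-=D\oplus(\min_i d_i).$$
Let $\eta_1^\pm>\eta_2^\pm>\cdots$ be the eigenvalues of $G'-B^\pm$, where $G'\sim\mathrm{GOE}(N+1)$. Put $\Delta^\pm=\operatorname{diag}(\eta^\pm_1-\eta^\pm_{j+1})_{j=1}^N$. For $y$ uniform on $\mathbb S^N$, let
$$
J^\pm(\mu)=\mathbb E_y\exp\Big(-\tfrac\mu2\,y^TB^\pm y+\tfrac14(y^TB^\pm y)^2-\tfrac12\|B^\pm y\|^2\Big).
$$
Call a function $\psi$ from the positive definite matrices to $[0,1]$ *admissible* if it is orthogonally invariant and nondecreasing in the semidefinite order. Define $Z_\psi$ as $Z$, with $\psi\det_+$ in place of $\det_+$.

**Lemma 2.3.** *Let $g\ge0$ be measurable, let $\psi$ be admissible, and put $c_N=2(2\pi)^{N/2}/|\mathbb S^N|$. Then*
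$$
c_N\,\mathbb E\frac{g(\eta_1^-)\psi(\Delta^-)}{J^-(\eta_1^-)}\ \le\ \int g(\mu)\varphi(\mu)Z_\psi(\mu+D)\,d\mu\ \le\ c_N\,\mathbb E\frac{g(\eta_1^+)\psi(\Delta^+)}{J^+(\eta_1^+)}.
$$

**Proof** Drop the superscripts. The function $\frac12y^T(G'-B)y$ on $\mathbb S^N$ almost surely has exactly two local maximizers, the top eigenvectors. At each of them the negative Hessian is orthogonally similar to $\Delta$.

Fix $y$ and put $\beta=y^TBy$. The gradient has density $(2\pi)^{-N/2}e^{-(\|By\|^2-\beta^2)/2}$ at zero. The value $\mu=y^T(G'-B)y$ has density $\varphi(\mu+\beta)$. The negative Hessian is $\mu+B_y-G'_y$, where the subscript denotes compression to $y^\perp$. The gradient, $\mu$ and $G'_y$ are independent. The Kac–Rice formula therefore gives
$$
c_N\,\mathbb E\frac{g(\eta_1)\psi(\Delta)}{J(\eta_1)}
=\int\frac{g(\mu)\varphi(\mu)}{J(\mu)}\,\mathbb E_y\Big[e^{-\mu\beta/2+\beta^2/4-\|By\|^2/2}Z_\psi(\mu+B_y)\Big]d\mu .
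$$
By Cauchy interlacing, the ordered eigenvalues of $B^+_y$ dominate those of $D$, which dominate those of $B_y^-$. Since $Z_\psi$ is orthogonally invariant and nondecreasing,
$$Z_\psi(\mu+B_y^-)\le Z_\psi(\mu+D)\le Z_\psi(\mu+B_y^+).$$
Substituting these bounds proves the lemma. □

## 3 The number of local maximizers

### 3.1 The spectral edge

We use the standard facts that $\chi_1-\chi_2$ is positive and has no atoms, and that $\log\mathbb P(\chi_1\le t)\sim-|t|^3/24$ as $t\to-\infty$.

**Lemma 3.1.** *Let $V$ be a deterministic diagonal matrix of order $k\to\infty$ with $\|V\|\to0$. Let $\theta_1>\theta_2>\cdots$ be the eigenvalues of $k^{-1/2}G'-V$, where $G'\sim\mathrm{GOE}(k)$. Put*
$$\mathsf e(V)=\min_{\omega\ge1/2}\big\{\omega+k^{-1}\operatorname{tr}(\omega+V)^{-1}\big\}.$$

*(i) The variables $k^{2/3}(\theta_j-\mathsf e(V))$ converge to the $\chi_j$ in finite-dimensional distributions.*

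*(ii) $k^{-1}\sum_{j\ge2}(\theta_1-\theta_j)^{-1}\to1$ in probability.*

*(iii) For each $K\ge0$, $\limsup\mathbb E\exp\big(-Kk^{2/3}(\theta_1-\mathsf e(V))\big)<\infty$.*

**Proof** We use [1, Theorem 2.11 and Corollary 2.9]. These results concern an edge $\mathsf e$ at which the self-consistent density behaves as $\pi^{-1}\gamma^{3/2}\sqrt{\mathsf e-t}$, and near which the solution of the Dyson equation is bounded. The first says that the $\gamma k^{2/3}(\theta_j-\mathsf e)$ have the GOE limit. The second says that, for each $\epsilon>0$, with probability tending to one, all eigenvalues in a fixed neighborhood of $\mathsf e$ are within $k^{-2/3+\epsilon}$ of the corresponding quantiles.

In our case the solution of the Dyson equation is $-(\omega+V)^{-1}$, where $z=\omega+k^{-1}\operatorname{tr}(\omega+V)^{-1}$. This function of $\omega$ tends to $\omega+1/\omega$ uniformly on a complex neighborhood of $1$. So the hypotheses hold at the rightmost edge $\mathsf e(V)$, with $\gamma\to1$. This proves (i).

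In (ii), the terms with $j\le k^{1/6}$ contribute $O_P(k^{-1/6})$ by (i). For small fixed $\delta$ and $k^{1/6}<j\le\delta k$, rigidity gives $\theta_1-\theta_j\ge c(j/k)^{2/3}$, so these terms contribute $O(\delta^{1/3})$. By the semicircle law, the remaining terms have a limit that tends to $\int(2-t)^{-1}d\rho_{\rm sc}(t)=1$ as $\delta\to0$.

For (iii) we use convexity, in the spirit of [15]. Since $\theta_1$ is convex in $G'$, the distribution function $F_k$ of $k^{2/3}(\theta_1-\mathsf e(V))$ is log-concave by Prékopa's theorem. By (i) and the cubic tail of $\chi_1$, there is $t_0$ with $\log F_k(t_0+1)-\log F_k(t_0)\ge K+1$ for all large $k$. Hence $F_k(t)\le e^{(K+1)(t-t_0)}$ for $t\le t_0$. □

### 3.2 The spherical integral

Let $\langle b\rangle=0$ and $\|b\|_\infty\le\varepsilon$. Let $\omega\ge1/2$ minimize $\omega+\langle(\omega+b)^{-1}\rangle$, let $z_*$ be the minimum, and put $a=\omega+b$. Then $\langle a\rangle=\omega$ and $\langle a^{-2}\rangle=1$. Define
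$$
v=\langle a-a^{-1}\rangle,\quad \Theta=\frac{v^2}4-\frac{\omega^2-1}2+\langle\log a\rangle,\quad s=\frac{N^{1/3}v}2,\quad \zeta(\mu)=N^{1/6}(\mu-\sqrt Nz_*).
$$
Note that $z_*=2\omega-v$. Taylor expansion gives $\omega=1+\frac32\langle b^2\rangle(1+O(\varepsilon))$ and
$$
v=2\langle b^2\rangle(1+O(\varepsilon))\ge0,\qquad z_*=2+\langle b^2\rangle-\langle b^3\rangle+O(\langle b^4\rangle).\tag{3.1}
$$
Also $\mathsf e(B^\pm/\sqrt{N+1})=z_*+O(1/N)$. Thus $\zeta^\pm:=\zeta(\eta_1^\pm)$ tends to $\chi_1$ in law.

**Lemma 3.2.** *Let $p\to\infty$. Uniformly in $m$ and in $b$ as above,*
$$\log J^\pm(\mu)+N\Theta-s\zeta(\mu)$$
*is $o(1)$ for $|\mu-\sqrt Nz_*|\le1$, and is at least $-o(1)(1+|\mu-\sqrt Nz_*|)$ for all $\mu$.*

**Proof** The displayed function is convex in $\mu$, so the second claim follows from the first.

Write $\mu=\sqrt N(z_*+\delta)$ with $|\delta|\le N^{-1/2}$. Put $V=B^\pm/\sqrt N$, $A=\omega+V$, $X=y^TVy+v$ and $\rho=\|Ay\|^2$. Since $\rho=\omega^2+2\omega y^TVy+\|Vy\|^2$, the exponent in $J^\pm$ equals
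$$
N\Big(-\frac{v^2}4+\frac{\omega^2-1}2+\frac{\delta v}2\Big)+N\Big(\frac{X^2}4-\frac{\delta X}2-\frac{\rho-1}2\Big).
$$
Substitute $y=A^{-1}\theta/\|A^{-1}\theta\|$, with $\theta$ uniform on $\mathbb S^N$. This $y$ has density $(\det A)\rho^{-(N+1)/2}$ relative to the uniform law, and $\det A=(1+O(\varepsilon))e^{N\langle\log a\rangle}$. Therefore
$$
J^\pm(\mu)e^{N\Theta-s\zeta(\mu)}=(1+O(\varepsilon))\,\mathbb E_\theta\Big[\rho^{1/2}\exp N\Big(\frac{X^2}4-\frac{\delta X}2+\frac{\log\rho-\rho+1}2\Big)\Big].\tag{3.2}
$$
Here $\rho=1+O(\varepsilon)$, and
$$X=\rho\,\theta^TA^{-2}(V+v)\theta,\qquad \rho-1=\rho\,\theta^T(I-A^{-2})\theta.$$
Both matrices have norm $O(\varepsilon)$. Both also have trace $O(\varepsilon)$, because $\langle a^{-2}\rangle=1$ and $\langle ba^{-2}\rangle=-v$. By concentration on the sphere [13], $\sqrt NX$ and $\sqrt N(\rho-1)$ have sub-Gaussian norm $O(\varepsilon)$.

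The integrand in (3.2) thus tends to one in probability. It is bounded in $L^2$ because $\log\rho\le\rho-1$. Hence its expectation tends to one. □

**Corollary 3.3.** *Assume (A). Uniformly for $b\in\mathcal D$ and for $g,\psi$ with values in $[0,1]$,*
$$
\mathbb E\frac{g(\eta_1^\pm)\psi(\Delta^\pm)}{J^\pm(\eta^\pm_1)}=e^{N\Theta}\Big(\mathbb E\big[g(\eta_1^\pm)\psi(\Delta^\pm)e^{-s\zeta^\pm}\big]+o(1)\Big).\tag{3.3}
$$
*Consequently $I(d)=c_Ne^{N\Theta}(\mathbb Ee^{-s\chi_1}+o(1))$ uniformly on $\mathcal D$, and $\zeta(\mu)=O_P(1)$ under $\mathbb Q$.*

**Proof** Take any sequence $b\in\mathcal D$. Then $s$ is nonnegative and bounded. By Lemma 3.2, $e^{-N\Theta}/J^\pm(\eta_1^\pm)-e^{-s\zeta^\pm}\to0$ in probability. Both terms are bounded in $L^2$, by Lemma 3.2, Lemma 3.1(iii), and Gaussian concentration of $\eta_1^\pm$ about its median $\sqrt Nz_*+o(1)$. This proves (3.3). Now use Lemmas 2.2 and 2.3 with $\psi=1$, taking first $g=1$ and then $g=\mathbf 1\{|\zeta|>K\}$. □

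### 3.3 Integration over the multipliers

We next convert the weight $e^{N\Theta}$ into a product measure. Put
$$
k(\alpha)=q\log\alpha-\frac q2(\alpha^2-1)+\frac12(\alpha-\alpha^{-1}),\qquad K_q=\int_{1/2}^2e^{k(\alpha)}d\alpha .
$$
Let $\alpha_1,\dots,\alpha_m$ be independent with density $e^k/K_q$ on $[1/2,2]$. Let $\nu$ be the law of $b=\alpha-\langle\alpha\rangle$.

**Lemma 3.4.** *Let $p\to\infty$, and let $F\ge0$ vanish outside $\{\|b\|_\infty\le\varepsilon\}$. For Gaussian $b=d/\sqrt N$,*
$$
\mathbb E[e^{N\Theta}F]=\sqrt2\,\Big(\sqrt{\tfrac q{2\pi}}\,K_q\,e^{-1/(4q)}\Big)^m\,\mathbb E_\nu[F/R],
$$
*where, with $\delta=v-1/q$ and uniformly in $b$,*
$$\log R(b)=o(1)+O\big(N\delta^2(|\delta|+1/q)\big).$$

**Proof** The density of $\nu$ on $\mathbf 1^\perp$ is $\sqrt m\,K_q^{-m}\int e^{H(w)}dw$, where $H(w)=\sum_ik(b_i+w)$ and $w$ ranges over the interval on which $b+w\in[1/2,2]^m$. Since $\langle a^{-2}\rangle=1$,
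$$
H'(\omega)=-N\delta,\qquad H''(w)=-2N\big(1+O(|w-\omega|+1/q)\big),\qquad H''\le-N .
$$
Thus the maximizer of $H$ is within $|\delta|=O(\varepsilon^2)$ of $\omega$. Laplace's method gives
$$\int e^{H(w)}dw=\sqrt{\pi/N}\;e^{H(\omega)+N\delta^2/4}R(b),$$
with $R$ as stated. Using $\langle a^2\rangle=\omega^2+\langle b^2\rangle$, we find the exact identity
$$
H(\omega)+\frac{N\delta^2}4=N\Theta-\frac q2\|b\|^2+\frac m{4q}.
$$
Comparison with the Gaussian density $(q/2\pi)^{(m-1)/2}e^{-q\|b\|^2/2}$ finishes the proof. □

**Lemma 3.5.** *As $q\to\infty$,*
$$
|\mathbb S^q|\sqrt{\tfrac q{2\pi}}\,K_q\,e^{-1/(4q)}=\Big(\frac{2\pi e}q\Big)^{q/2}\exp\Big(\frac{1+o(1)}{24q^2}\Big).
$$

**Proof** Let $K^0=\int_0^\infty\alpha^qe^{-q(\alpha^2-1)/2}d\alpha$. Polar coordinates give $|\mathbb S^q|\sqrt{q/2\pi}\,K^0=(2\pi e/q)^{q/2}$.

Let $\mathbb E_0$ refer to the corresponding probability density, under which $q\alpha^2$ is chi-squared with $q+1$ degrees of freedom. Put $r=\alpha-\alpha^{-1}$. Integration by parts gives $\mathbb E_0[rF]=\mathbb E_0[F']/q$. Since $\mathbb E_0\alpha^{-2}=q/(q-1)$, we obtain
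$$
\mathbb E_0r=0,\quad\mathbb E_0r^2=\frac2q+\frac{1+o(1)}{q^2},\quad\mathbb E_0r^3=-\frac{4+o(1)}{q^2},\quad\mathbb E_0r^4=\frac{12+o(1)}{q^2}.
$$
Now $K_q/K^0=\mathbb E_0[e^{r/2};|r|\le3/2]$. Expand the exponential to order four. The Taylor remainder and the truncation both contribute $O(\mathbb E_0|r|^5)=O(q^{-5/2})$. Hence
$$
\log\frac{K_q}{K^0}=\frac1{4q}+\Big(\frac18-\frac1{12}+\frac1{32}-\frac1{32}+o(1)\Big)\frac1{q^2}.\qquad\square
$$

Laplace's method also gives
$$\mathbb E(\alpha_i-1)=O(q^{-1}),\quad\mathbb E(\alpha_i-1)^2=\tfrac1{2q}+O(q^{-2}),\quad\mathbb E(\alpha_i-1)^3=O(q^{-2}),$$
and $\mathbb P(|\alpha_i-1|>t)\le Ce^{-cqt^2}$. By Chebyshev's inequality, under $\nu$,
$$
\Big|\langle b^2\rangle-\frac1{2q}\Big|+|\langle b^3\rangle|+\langle b^4\rangle=O_P\Big(\frac1{q^2}+\frac1{q\sqrt m}\Big).\tag{3.4}
$$
We can now prove the main result of this section.

**Theorem 3.6.** *Let $p\to\infty$.*

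*(i) If $m/p^2\to\kappa\in[0,\infty)$, then $\mathbb E\mathcal N\to\Psi(\kappa)$. Moreover, under $\mathbb Q$,*
$$
\frac\mu{\sqrt n}=2-\frac1{2p}+O_P(n^{-2/3}),\qquad\frac{\langle d^2\rangle}n=\frac1{2p}+O_P(n^{-2/3}).\tag{3.5}
$$

*(ii) If $m=o(p^2)$, then with probability tending to one, $\pm x^*$ are the only points satisfying the second-order necessary conditions of MCP.*

*(iii) If $m/p^2\to\infty$, then $\log\mathbb E\mathcal N\ge(1/24-o(1))\,m/p^2$.*

**Proof** (i) Stirling's formula gives $|\mathbb S^N|\sim\sqrt2(2\pi e/N)^{N/2}$. Combining this with Lemma 2.1, Corollary 3.3 and Lemmas 3.4 and 3.5 yields
$$
\mathbb E\mathcal N\cdot\mathbb Q(\mathcal D)=(e^{\kappa/24}+o(1))\,\mathbb E_\nu\Big[\frac{\mathbf 1_{\mathcal D}}{R}\,\mathbb E_{\chi_1}e^{-s\chi_1}\Big].\tag{3.6}
$$
On $\mathcal D$, both $s$ and $\log R$ are bounded. The tail bound for $\alpha_i$ and (3.4) give $\nu(\mathcal D)\to1$. By (3.1) and (3.4), $N^{1/3}(v-1/q)\to0$ in $\nu$-probability. Hence $R\to1$ and $s\to\kappa^{1/3}/2$ in $\nu$-probability. Bounded convergence and Lemma 2.2 give $\mathbb E\mathcal N\to\Psi(\kappa)$.

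The same computation shows that on $\mathcal D$ the $\mathbb Q$-law of $b$ has bounded density relative to $\nu$. So (3.4) holds under $\mathbb Q$, and its right side is $O_P(n^{-2/3})$. Now (3.5) follows from (3.1), $\zeta(\mu)=O_P(1)$ and $N/n=1-1/p$.

(ii) Since $\mathcal N\ge1$, we have $\mathbb P(\mathcal N\ge2)\le\mathbb E\mathcal N-1\to\Psi(0)-1=0$.

(iii) Use the lower bound in Lemma 2.3 with $g=\mathbf 1\{-1\le\zeta\le0\}$. Since $s\ge0$, Lemmas 3.1 and 3.2 give $I(d)\ge c\,c_Ne^{N\Theta}$ whenever $\|b\|_\infty\le\varepsilon$.

The event $\max_i|\alpha_i-1|\le\varepsilon/2$ has probability $(1-o(q^{-2}))^m$. Conditionally on it, $\|b\|_\infty\le\varepsilon$ and $q\langle b^2\rangle\to1/2$ in probability. Hence $\log R=o_P(m/q^2)$ under this conditioning. Lemmas 3.4 and 3.5 give the bound. □

The conclusion extends to the mixed ball/sphere constraints of [18].

**Corollary 3.7.** *Let $p\to\infty$ and $m=o(p^2)$. With probability tending to one, every problem obtained from MCP by relaxing some of the constraints to $\|x_{[i]}\|^2\le1/m$ has $\pm x^*$ as its only local maximizers.*

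**Proof** With probability at least $1-m2^{-p}$, each diagonal block of $G$ has a positive diagonal entry. Then no block of a local maximizer lies inside its ball. So every local maximizer belongs to $\Omega$ and is a local maximizer of MCP. □

## 4 Existence of nonglobal local maximizers

Throughout this section we assume (A) with $\kappa>0$, and constants may depend on $\kappa$. Put $\ell=n^{-2/3}$, so that $n\asymp p^3$ and $\ell\asymp p^{-2}$. Write
$$W=G/\sqrt n=\sum_j\xi_ju_ju_j^T,$$
where the eigenvector matrix is Haar distributed on $SO(n)$ and independent of the spectrum. Let $M(W)=\max_{x\in\Omega}x^TWx$, attained at $x(W)$.

We shall show that, once $\xi_1$ is raised by a large multiple of $\ell$, the optimal value depends on the eigenvectors essentially through a quartic function of $u_1$. When $\xi_2$ is raised as well, this quartic can have two wells in the top eigenplane.

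### 4.1 Alignment with the top eigenvector

Let $x=x(W)$, $M=M(W)$ and $t=\|Wx-Mx\|$. In an orthonormal basis beginning with $x$ and $(Wx-Mx)/t\in\mathcal R$,
$$
W=\begin{pmatrix}M&t&0\\ t&w&g^T\\0&g&\widehat W\end{pmatrix}.\tag{4.1}
$$
Under $\mathbb Q$, the same construction gives $w\sim N(0,2/n)$ and $g\sim N(0,I/n)$, independent of $\widehat W$. By (2.2), upper bounds on $\mathbb Q$-probabilities carry over to $\mathbb P$ up to a constant factor. Since $t^2=\langle d^2\rangle/n$, (3.5) gives
$$
M=2-\frac1{2p}+O_P(\ell),\qquad t^2=\frac1{2p}+O_P(\ell),\qquad w=O_P(n^{-1/2}).\tag{4.2}
$$

For fixed $L\ge1$, put $z_L=2+\mathrm iL\ell$. Define
$$Y_W(z)=n^{-1}\operatorname{tr}(z-W)^{-1},\qquad h(z)=g^T(z-\widehat W)^{-1}g.$$
The optimal local law [4, Theorem 1.1 and Remark 1.3] bounds the mean distance between $Y_W(2+\mathrm i\eta)$ and its semicircle counterpart by $C/(n\eta)$, for all small $\eta>0$. Thus, for large $n$,
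$$
\mathbb E|Y_W(z_L)-1|\le C\sqrt L/p.\tag{4.3}
$$

**Lemma 4.1.** *For fixed $K,L\ge1$ and $r>0$, and for large $n$,*
$$
\mathbb P\Big(|Y_W(z_L)-1|\le\frac{K\sqrt L}p,\ \ |h(z_L)-1|>\frac{CK\sqrt L+r}p\Big)\le Ce^{-c\min\{r^2\sqrt L/K,\ rL\}}.
$$

**Proof** Let $\hat\xi_1\ge\hat\xi_2\ge\cdots$ be the eigenvalues of $\widehat W$, and put $a_j=n^{-1}(z_L-\hat\xi_j)^{-1}$. By interlacing, $|\sum_j a_j-Y_W(z_L)|\le C/(nL\ell)$. On the first event we therefore have
$$
\Big|\sum_j a_j-1\Big|\le\frac{CK\sqrt L}p,\qquad\max_j|a_j|\le\frac C{Lp},\qquad\sum_j|a_j|^2=\frac{|\operatorname{Im}\sum_j a_j|}{nL\ell}\le\frac{CK}{\sqrt L\,p^2}.
$$
These conditions involve only $\widehat W$. Under $\mathbb Q$, given $\widehat W$, we have $h(z_L)=\sum_j a_j\gamma_j^2$ with independent standard Gaussians $\gamma_j$. Apply Bernstein's inequality [19] and (2.2). □

**Lemma 4.2.** $(x(W)^Tu_1)^{-2}=O_P(1)$.

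**Proof** Almost surely $\xi_1>M$ and $\delta_j:=\xi_1-\hat\xi_j>0$ for all $j$. Write $u_1=(\alpha,\beta,y)$ in the basis of (4.1). The eigenvalue equation and (4.2) give
$$
(\xi_1-M)\alpha=t\beta,\qquad y=\beta(\xi_1-\widehat W)^{-1}g,\qquad h(\xi_1)=\xi_1-w-\frac{t^2}{\xi_1-M}=1+O_P(1/p).
$$
By (4.3) and Lemma 4.1, $h(z_1)=1+O_P(1/p)$. Put $z'=\xi_1+\mathrm i\ell$. Since $|z'-z_1|=O_P(\ell)$, the resolvent identity gives $|h(z')-h(z_1)|=O_P(|\operatorname{Im}h(z_1)|)$. So $h(z')=1+O_P(1/p)$ too.

Let $g_j$ be the coordinates of $g$ in an eigenbasis of $\widehat W$. Then
$$
\sum_j\frac{g_j^2\ell^2}{\delta_j(\delta_j^2+\ell^2)}=h(\xi_1)-\operatorname{Re}h(z')=O_P(1/p).
$$
We have $(ng_1^2)^{-1}=O_P(1)$ by (2.2), and $n\ell\asymp p$. The first term of the sum therefore shows that $\ell/\delta_1=O_P(1)$. Consequently
$$\sum_j\frac{g_j^2}{\delta_j^2}\le\Big(1+\frac{\ell^2}{\delta_1^2}\Big)\frac{|\operatorname{Im}h(z')|}\ell=O_P(p).$$
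Finally, $\beta^2/\alpha^2=(\xi_1-M)^2/t^2=O_P(1/p)$, and $\alpha^{-2}=1+(\beta^2/\alpha^2)(1+\sum_jg_j^2/\delta_j^2)$. □

Given $\xi_3,\dots,\xi_n$, the pair $(\xi_1,\xi_2)$ has density
$$
\mathsf p(y_1,y_2)\propto(y_1-y_2)e^{U(y_1)+U(y_2)},\qquad U(y)=\sum_{j\ge3}\log(y-\xi_j)-\frac{ny^2}4,\tag{4.4}
$$
on $y_1>y_2>\xi_3$. Put $\xi_*=\xi_1+L\ell$. Let $\Xi(K,L)$ be the event that
$$
|\xi_1-2|,\ |\xi_2-2|\le K\ell,\qquad|Y_W(z_L)-1|\le\frac{K\sqrt L}p,\qquad\sup_{[\xi_2,\xi_*]}|U'|\le\frac{K\sqrt L}\ell .
$$

**Lemma 4.3.** *For each $\sigma>0$ there is $K$ such that $\liminf\mathbb P(\Xi(K,L))\ge1-\sigma$ for every fixed $L\ge1$.*

**Proof** The conditions on $\xi_1,\xi_2$ and $Y_W$ follow from Lemma 3.1 and (4.3). Since $U'$ is decreasing, it suffices to bound it at the two endpoints. The $O_P$ bounds below are uniform in $L$ in the limit $n\to\infty$.

We have $|\xi_*-z_L|=O_P(L\ell)$ and $\xi_*-\xi_j\ge L\ell$. Hence
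$$
\sum_j\Big|\frac1{\xi_*-\xi_j}-\frac1{z_L-\xi_j}\Big|\le O_P(1)\sum_j\frac{L\ell}{|z_L-\xi_j|^2}=O_P(n|\operatorname{Im}Y_W(z_L)|).
$$
By (4.3), this is $O_P(\sqrt L/\ell)$, and so is $n(Y_W(z_L)-\xi_*/2)$. The two terms omitted from $U'$ are at most $1/\ell$ each. Thus $U'(\xi_*)=O_P(\sqrt L/\ell)$.

The same comparison with $z_1$, over $j\ge3$ and using $\ell/(\xi_2-\xi_3)=O_P(1)$, gives $U'(\xi_2)=O_P(1/\ell)$. □

**Lemma 4.4.** *Let $W^L=W+L\ell\,u_1u_1^T$. For each $\sigma>0$ there is $L\ge1$ such that*
$$\limsup\mathbb P\big((x(W^L)^Tu_1)^2<1-\sigma\big)\le3\sigma.$$

**Proof** Choose $K$ so that, for every $L$, the event $\Xi(K,L)\cap\{(x(W)^Tu_1)^2\ge1/K\}$ has lower limiting probability at least $1-2\sigma$. Adding the optimality inequalities for $W$ and $W^L$ shows that
$$(x(W^L)^Tu_1)^2\ge(x(W)^Tu_1)^2.\tag{4.5}$$

Fix $\delta>0$. Let $\mathcal B$ be the set of matrices that satisfy $|Y_W(z_L)-1|\le(K+C)\sqrt L/p$ but violate one of
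$$
|h(z_L)-1|\le\delta L/p,\qquad|w|\le1/4,\qquad t^2\le1/p.\tag{4.6}
$$
For large $L$, Lemma 4.1 and (4.2) give $\limsup\mathbb P(W\in\mathcal B)\le Ce^{-c\delta L^2}$.

The map $W\mapsto W^L$ translates $\xi_1$ and fixes everything else. On $\Xi(K,L)$ it multiplies the density (4.4) by at least $e^{-KL^{3/2}}$. So, for a sufficiently large $L\ge K$,
$$
\limsup\mathbb P\big(\Xi(K,L),\ W^L\in\mathcal B\big)\le Ce^{KL^{3/2}-c\delta L^2}\le\sigma .
$$
Also $|Y_{W^L}(z_L)-Y_W(z_L)|\le C/p$. We may therefore assume that $W^L$ satisfies (4.6).

Put $z=z_L$, $\eta=L\ell$ and $\varpi_j=(x(W^L)^Tu_j)^2$. Let $X_j$ be the eigenvalues of $(z-W^L)^{-1}$, and let $\bar X=\sum_j\varpi_jX_j$. Applying (4.1) to $W^L$ gives
$$1/\bar X=z-M-\frac{t^2}{z-w-h(z)}.$$
By (4.6), $\operatorname{Im}(1/\bar X)\le(1+C\delta)\eta$ for large $n$. Since $\sum_j\varpi_j|X_j|^2=-\operatorname{Im}\bar X/\eta$,
$$
\sum_{i<j}\varpi_i\varpi_j|X_i-X_j|^2=|\bar X|^2\Big(\frac{\operatorname{Im}(1/\bar X)}\eta-1\Big)\le\frac{C\delta}{\eta^2}.
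$$
For $j\ge2$, the bounds $|z-\xi_*|\le3\eta$ and $\xi_*-\xi_j\ge\eta$ give $|X_1-X_j|\ge1/(12\eta)$. Hence $\varpi_1(1-\varpi_1)\le C\delta$. By (4.5), $1-\varpi_1\le CK\delta$. This is at most $\sigma$ if $\delta$ was chosen small enough. □

### 4.2 The quartic correction

For a unit vector $u$, put
$$e_i=m\|u_{[i]}\|^2-1,\qquad Q(u)=\langle e^2\rangle/4.$$

**Lemma 4.5.** *Let $0<\sigma<1/4$, and take $L$ from Lemma 4.4. Then*
$$
\limsup\ np\;\mathbb E\operatorname{Var}\big(M(W^L)+Q(u_1)\,\big|\,\xi_1,\dots,\xi_n\big)\le C\sqrt\sigma,
$$
*with $C$ independent of $\sigma$ and $L$.*

**Proof** Write $u=u_1$, $x=x(W^L)$ and $F=\operatorname{diag}(e)\otimes I_p$. Since $u$ is uniform on the sphere,
$$\|e\|_\infty=o_P(1),\qquad p\langle e^2\rangle=2+o_P(1),\qquad\mathbb E|e_i|^j=O(p^{-j/2}).$$

Fix the spectrum and regard $\Phi=M(W^L)+Q(u)$ as a Lipschitz function of the eigenvector matrix. Almost everywhere, its derivative along the rotation generated by a skew-symmetric matrix $\Sigma$ is $2((\xi_*-W^L)x)^T\Sigma x+(Fu)^T\Sigma u$. Therefore
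$$
\|\nabla\Phi\|\le\|2(\xi_*-W^L)x+Fu\|+\|Fu\|\,\|x-u\|.\tag{4.7}
$$
The Poincaré inequality on $SO(n)$ states that $\operatorname{Var}\Phi\le(C/n)\mathbb E\|\nabla\Phi\|^2$ [14]. It thus suffices to show that $\limsup p\,\mathbb E\|\nabla\Phi\|^2\le C\sqrt\sigma$.

We first prove two estimates on $u^\perp$. Let $A$ be the restriction of $\xi_*+1/p-W$ to $u^\perp$. Put $\tilde u=Fu-\langle e^2\rangle u\in u^\perp$, so that $p\|\tilde u\|^2=2+o_P(1)$. By Lemma 3.1(ii), $n^{-1}\operatorname{tr}A^{-1}\le1+o_P(1)$. Also $\|A^{-1}\|\le p$. Given $u$ and the spectrum, the eigenvectors of $A$ are Haar distributed, so $\tilde u^TA^{-1}\tilde u/\|\tilde u\|^2$ has conditional variance $O(p^2/n)=o(1)$. Thus
$$
\tilde u^TA^{-1}\tilde u\le(2+o_P(1))/p.\tag{4.8}
$$

Next, given $u$, the restriction of $W$ to $u^\perp$ is orthogonally invariant with eigenvalues $\xi_2,\dots,\xi_n$. By interlacing, it can be coupled to lie below the compression to $u^\perp$ of a copy $W'$ of $W$ that is independent of $u$. For fixed $k>0$, apply Lemma 3.1 to $W'-kF$, noting that $\mathsf e(kF)\le1+\langle(1+ke)^{-1}\rangle$. This gives
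$$
y^T(W-kF)y\le\Big(2+\frac{2k^2+o_P(1)}p\Big)\|y\|^2\qquad\text{for all }y\perp u.\tag{4.9}
$$

Now suppose that $x=\alpha u+y$ with $\alpha>0$, $y\perp u$ and $\|y\|^2\le\sigma$. Since $0\le M(W^L)-M(W)\le L\ell$, (4.2) gives
$$
y^T(\xi_*-W)y=\xi_*-M(W^L)=\frac1{2p}+O_P(\ell).\tag{4.10}
$$
Taking $k=\sigma^{-1/2}$ in (4.9), we get $-y^TFy\le3\sqrt\sigma/p$ outside an event of vanishing probability. Feasibility of $x$ gives
$$0=x^TFx=\alpha^2\langle e^2\rangle+2\alpha\,y^T\tilde u+y^TFy.$$
Hence $y^T\tilde u\le(-1+C\sqrt\sigma)/p$. Together with (4.8) and (4.10), this yields
$$
\big\|A^{1/2}y+\tfrac12A^{-1/2}\tilde u\big\|^2=y^TAy+y^T\tilde u+\tfrac14\tilde u^TA^{-1}\tilde u\le C\sqrt\sigma/p.
$$
We have $\|A\|\le5$ with probability tending to one, $(\xi_*-W^L)x=Ay-y/p$, and $\|x-u\|^2\le2\sigma$. So (4.7) gives $p\|\nabla\Phi\|^2\le C\sqrt\sigma$, except on an event of probability at most $3\sigma+o(1)$.

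It remains to control that event. Rescaling the blocks of $u$ gives a feasible point at squared distance at most $\langle e^2\rangle$ from $u$. Hence we always have
$$\|(\xi_*-W^L)x\|^2\le2\|W^L\|(\xi_*-M(W^L))\le4\|W^L\|^2\langle e^2\rangle.$$
Thus $p^2\mathbb E\|\nabla\Phi\|^4\le C$ for large $n$. By the Cauchy–Schwarz inequality, the exceptional event contributes at most $C\sqrt\sigma+o(1)$. □

**Theorem 4.6.** *If $p\to\infty$ and $m/p^2\to\kappa\in(0,\infty)$, then*
$$\liminf\mathbb P(\text{MCP has a nonglobal local maximizer})>0.$$
*Consequently, when $p\to\infty$ and $m=O(p^2)$, we have $\mathbb P(\mathcal N=1)\to1$ if and only if $m=o(p^2)$.*

**Proof** Put $\delta_n=(np)^{-1/2}\asymp\ell$ and $u(\vartheta)=u_1\cos\vartheta+u_2\sin\vartheta$. We use the four angles $\vartheta=0,\pi/4,\pi/2,3\pi/4$.

*Step 1: the quartic at four angles.* Obtain $u_1,u_2$ by orthonormalizing independent standard Gaussian vectors $\gamma,\gamma'$. The number $4Q(u)$ is the empirical variance of the $m\|u_{[i]}\|^2$. On the span of $\gamma/\sqrt n$ and $\gamma'/\sqrt n$, this variance is a quartic form with coefficients $O_P(1/p)$. Orthonormalization therefore changes it by $O_P(p^{-1}n^{-1/2})=o_P(\delta_n)$.

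Up to this error, $Q(u(\vartheta))$ is $1/(2p)$ times the empirical variance of
$$
Z_i(\vartheta)=(2p)^{-1/2}\big(\|\gamma_{[i]}\cos\vartheta+\gamma'_{[i]}\sin\vartheta\|^2-p\big),\qquad i=1,\dots,m.
$$
These processes are independent, centered and of unit variance. They converge, with all moments, to a Gaussian process with covariance $\cos^2(\vartheta-\vartheta')$. By the central limit theorem, the four variables $\sqrt2\,(Q(u(\vartheta))-1/(2p))/\delta_n$ converge to a Gaussian vector with covariance $\cos^4(\vartheta-\vartheta')$. This covariance matrix has eigenvalues $3/2,1,1,1/2$. Hence the event
$$
\max\{Q(u(0)),Q(u(\pi/2))\}+3\delta_n<\min\{Q(u(\pi/4)),Q(u(3\pi/4))\}
$$
has a positive limiting probability, which we call $2c_0$.

*Step 2: a barrier.* Let $W^\circ$ be $W$ with both top eigenvalues replaced by $\xi_*$. Put
$$W_\vartheta=W^\circ-(\xi_*-\xi_2)\,u(\vartheta+\pi/2)u(\vartheta+\pi/2)^T.$$
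Given the spectrum, $(W_\vartheta,u(\vartheta))$ has the law of $(W^L,u_1)$. Choose $\sigma$ small and fix the corresponding $L$. By Step 1, Lemmas 4.4 and 4.5, and Chebyshev's inequality, with probability at least $c_0$ for large $n$,
$$
\min\{M(W_0),M(W_{\pi/2})\}-\delta_n>\bar M:=\max\{M(W_{\pi/4}),M(W_{3\pi/4})\},\tag{4.11}
$$
and both $(x(W_0)^Tu_1)^2$ and $(x(W_{\pi/2})^Tu_2)^2$ exceed $1/2$.

On this event, let $W'$ be any matrix with $W^\circ-\delta_n\preceq W'\preceq W^\circ$. If $x\in\Omega$ and $|x^Tu_1|=|x^Tu_2|$, then $x$ is orthogonal to $u(\pi/4)$ or to $u(3\pi/4)$. Hence $x^TW'x\le x^TW^\circ x\le\bar M$.

By (4.11), the form $x^TW'x$ exceeds $\bar M$ at $x(W_0)$ and at $x(W_{\pi/2})$. These points lie in the regions $|x^Tu_1|>|x^Tu_2|$ and $|x^Tu_1|<|x^Tu_2|$, respectively. So the maximum over the closure of each region is attained in the region itself. Both regions are open and symmetric under $x\mapsto-x$. Thus $W'$ has at least two pairs of local maximizers.

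*Step 3: resampling.* Form $W'$ from $W$ by redrawing the top two eigenvalues from (4.4). Then $W'$ has the law of $W$.

Choose $K$ so that $\mathbb P(\Xi(K,L))\ge1-c_0/4$ for large $n$. On this event $(\xi_1,\xi_2)$ lies in a square of area $4K^2\ell^2$. So, for a small constant $c_1>0$,
$$\mathbb P\big(\Xi(K,L),\ \mathsf p(\xi_1,\xi_2)<c_1/\ell^2\big)\le4K^2c_1\le c_0/4.$$
On the rest of $\Xi(K,L)$, the bound on $U'$ gives
$$\mathsf p(y_1,y_2)\ge c_2(y_1-y_2)/\ell^3\qquad\text{for }\xi_*-\min\{\delta_n,\ell\}\le y_2<y_1\le\xi_*,$$
where $c_2>0$ does not depend on $n$. Since $\delta_n\asymp\ell$, the new eigenvalues fall in this range with conditional probability at least some $c_3>0$.

By Step 2, $\mathbb P(\mathcal N\ge2)\ge c_0c_3/2$ for large $n$. Almost surely only one pair is global, which proves the first claim. The second follows from it and Theorem 3.6(ii) by passing to subsequences. □

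## 5 The semidefinite relaxation

The relaxation of MCP is
$$
\max\{\operatorname{tr}(GX):\ X\succeq0,\ \operatorname{tr}X_{[ii]}=1/m,\ i=1,\dots,m\},\tag{5.1}
$$
where $X_{[ii]}$ is the $i$th diagonal block. We call it *exact* if its value is $f(x^*)$. Both (5.1) and its dual are strictly feasible. By complementary slackness, exactness is equivalent to $\Lambda-G\succeq0$ at $x^*$. This inequality can hold only at a global maximizer, so Lemma 2.1 gives
$$
\mathbb P(\text{(5.1) is exact})=\mathbb E\mathcal N\cdot\mathbb Q(\Lambda-G\succeq0).\tag{5.2}
$$
Let $\Gamma$ be the $\mathcal T\times\mathcal R$ block of $G$. Under $\mathbb Q$ it is a standard Gaussian $N\times(m-1)$ matrix independent of $S$.

**Lemma 5.1.** *Let $p\to\infty$, $m=o(p^2)$ and $m^2/p\to\tau\in[0,\infty]$. Under $\mathbb Q$,*
$$N^{-1/2}\|\Gamma^TS^{-1}\Gamma\|\to1+\frac{\tau^{1/3}}{\chi_1-\chi_2}\qquad\text{in law on }[0,\infty].$$

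**Proof** For each $r>0$, the function $\psi(S)=\mathbb P_\Gamma(\|\Gamma^TS^{-1}\Gamma\|\le r\sqrt N)$ is admissible. Here $s=o(1)$ on $\mathcal D$. Lemma 2.3 and Corollary 3.3 therefore give, uniformly on $\mathcal D$,
$$\mathbb E\psi(\Delta^-)-o(1)\le\mathbb E_{\mathbb Q}[\psi(S)\mid d]\le\mathbb E\psi(\Delta^+)+o(1).$$
So it suffices to prove the limit with $\Delta=\Delta^\pm$ in place of $S$. By Lemma 3.1,
$$
\frac{\operatorname{tr}\Delta^{-1}}{\sqrt N}\to1,\qquad\frac m{\sqrt N\,\Delta_{jj}}\to\frac{\tau^{1/3}}{\chi_1-\chi_{j+1}},
$$
jointly for finitely many $j$. For deterministic $A\succeq0$, Bernstein's inequality and a net of the sphere in $\mathbb R^{m-1}$ give
$$
\mathbb E\|\Gamma^TA\Gamma-\operatorname{tr}A\|\le C\big(\sqrt{m\|A\|\operatorname{tr}A}+m\|A\|\big).\tag{5.3}
$$

If $\tau=0$, apply (5.3) to $A=\Delta^{-1}$. If $\tau=\infty$, the first row of $\Gamma$ alone contributes $(1+o_P(1))m/\Delta_{11}$, which proves the claim.

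If $0<\tau<\infty$, then $m\to\infty$. For fixed $k$, the first $k$ rows of $\Gamma/\sqrt m$ are asymptotically orthonormal. Their contribution to $\Gamma^T\Delta^{-1}\Gamma$ is positive semidefinite with norm $(1+o_P(1))m/\Delta_{11}$. By (5.3), the contribution of the other rows, divided by $\sqrt N$, tends to $I$ in norm, in probability, as $n\to\infty$ and then $k\to\infty$. □

**Theorem 5.2.** *Let $p\to\infty$, $m=o(p^2)$ and $m^2/p\to\tau\in[0,\infty]$. Then*
$$\mathbb P(\text{(5.1) is exact})\to\mathbb P(\chi_1-\chi_2>\tau^{1/3}).$$
*In particular, if $m/\sqrt p\to\infty$ and $m/p^2\to0$, then with probability tending to one, MCP has a positive duality gap and every local maximizer is global.*

**Proof** We have $(\Lambda-G)x=0$ and $S\succ0$ under $\mathbb Q$. By the Schur complement, $\Lambda-G\succeq0$ if and only if $(\Lambda-G)_{\mathcal R}\succeq\Gamma^TS^{-1}\Gamma$. By (3.5), Lemma 2.2 and $\|G_{\mathcal R}\|=O_P(\sqrt m)$,
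$$\|N^{-1/2}(\Lambda-G)_{\mathcal R}-2I\|=o_P(1).$$
The limit in Lemma 5.1 has no atom at $2$. The theorem now follows from (5.2) and Theorem 3.6. □

The gap $\chi_1-\chi_2$ takes arbitrarily small values with positive probability. So the limit in Theorem 5.2 equals one only when $\tau=0$.

## 6 Conclusion

For Gaussian data and equal blocks of growing size $p$, the maximal correlation problem has two distinct transitions. Strong duality is lost at $m\asymp\sqrt p$, whereas nonglobal local maximizers first appear at $m\asymp p^2$. When $m=o(p^2)$, with probability tending to one, any method that converges to a point satisfying the second-order necessary conditions finds a global maximizer, whatever its starting point. These results concern the landscape and do not bound the number of iterations.

For $m/p^2\to\infty$ we have proved only a lower bound on the mean number of local maximizers. We expect that nonglobal ones then exist with probability tending to one, but this remains open.
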